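# Spatial Summaries for Persistent Homology: A Volume Law for Memory and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Large datasets are processed one spatial block at a time, in the hope that a block can be replaced by a summary about the size of its boundary. We show that, in the worst case, persistent homology admits no such summary. Fix a prime coefficient field $\mathbb F_p$, a dimension $d\ge3$, and a degree $1\le k\le d-2$. Split a two-level image of side $N$ between two parties along its middle hyperplane. With $O(\log N)$ bits they can count its bars to within $O(N^{d-1})$. Improving this error by a sufficiently large constant factor requires $\Omega(N^d)$ bits, the size of the raw data, even with randomness and unlimited interaction. For $d\ge4$, the same cost is needed to decide whether a binary image has any degree-$k$ homology. Dimension three is intermediate. For any fixed number $L\ge2$ of levels, the first $K$ degree-one persistence landscapes cost $N^2+\min\{K^2,N^3\}$ bits up to logarithmic factors, whereas a single message needs $\Omega(N^3)$ bits already for $K=1$. The lower bounds transfer to the memory of algorithms that sweep through an image a bounded number of times. They also show that $\epsilon$-approximating a Čech or Rips diagram in these degrees, for a point cloud of unrestricted size split along the middle of $[0,1]^d$, costs $\Theta(\epsilon^{-d})$ bits.

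## 1 Introduction

Persistent homology records when components, tunnels, and cavities appear and disappear in a growing space (Edelsbrunner & Harer, 2010). The volumes to which it is applied often exceed the memory of one machine, so they are cut into blocks. For connected components this works well: all that the rest of the data needs to know about a block is how it connects its own boundary. The cost obeys an *area law*.

Anonymous (2026) asks how much information a compressed dataset must retain for its persistence to be recoverable. That work gives a sketch built from a partition into small cells, and a lower bound obtained by counting distinguishable diagrams. Its hard instances have growing dimension, and it names fixed dimension and communication as directions for further study. Counting diagrams cannot measure the cost of working block by block. The diagram of a two-level image, in one degree, is just three integers, however hard those integers are to obtain. This leads to the question studied here: *can a spatial block be summarized, for the purposes of persistence, at a cost governed by its boundary rather than its volume?*

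The answer is no in every degree strictly between $0$ and $d-1$, and allowing errors hardly helps. Unless the parties exchange a constant fraction of the data, their worst-case error in counting bars is within a constant factor of the error made by ignoring the interface altogether.

All results are for a fixed field $\mathbb F_p$ and a fixed dimension. The contributions are:

1. We prove a *volume law*. For $1\le k\le d-2$, distinguishing zero from $\Omega(N^{d-1})$ copies of a given bar takes $\Omega(N^d)$ bits of communication. Both orders are optimal. For $d\ge4$, the same holds for ordinary homology.
2. We determine, up to logarithms, the cost of the first $K$ degree-one landscapes of a three-dimensional image with a fixed number $L\ge2$ of levels. An area law holds up to $K=N$, and the volume law holds from $K=N^{3/2}$ on. The upper bound also gives a small-memory algorithm that visits each slice $O(\log N)$ times.
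3. We show that this upper bound needs feedback. With one message or one pass, even the first landscape costs $\Omega(N^3)$ bits.
4. We transfer the volume law to the Čech, Rips, and max-DTM–Rips diagrams of spatially split Euclidean point clouds, the last for a small enough mass parameter.

The main proof imports a communication bound for matrix rank and a multiplication algorithm for finite fields. The new step is a geometric realization of linear systems over very large fields that loses only a constant factor in volume.

## 2 Related work

Distributed persistence algorithms partition the boundary matrix (Bauer et al., 2014), the domain (Lewis & Morozov, 2015; Le Guillou et al., 2025), or both (Nigmetov & Morozov, 2024). Wagner (2023) simplifies a large image slice by slice before a global reduction. Memory close to the size of one slice is known to suffice for connected components (Isenburg & Shewchuk, 2009) and Euler characteristic curves (Heiss & Wagner, 2017). Alexander duality extends this to degree $d-1$, and hence to all ordinary Betti numbers in dimension three, as in Delfinado & Edelsbrunner (1995). We know of no earlier unconditional lower bound beyond the interface size for the remaining degrees.

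The closest hardness results concern running time. Edelsbrunner & Parsa (2014) reduce matrix rank to Betti numbers in $\mathbb R^4$. Chambers et al. (2022) reduce sparse matrix rank to persistent Betti numbers in $\mathbb R^3$. The idea of writing a matrix into an embedded complex, in three dimensions through linking, comes from these works. Our setting additionally needs constant volume per input bit, a planar separation of the two inputs, and a rank gap as large as the interface.

Sun & Wang (2012) proved the randomized communication bound for exact rank. Sherstov & Storozhenko (2024) proved it for approximate rank over every finite field, which is the form we need. Multiplication in extension fields with linearly many base-field products is due to Chudnovsky & Chudnovsky (1988). Linear-depth nearest-neighbour linear circuits were studied by Kutin et al. (2007).

Our upper bound combines two-sided rank sketching (Clarkson & Woodruff, 2009) with compressed spanning forests (Eppstein et al., 1996). Its output is the first few persistence landscapes (Bubenik, 2015), a common feature map. For example, Anonymous (2026) uses the first five.

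## 3 Images and spatial summaries

### 3.1 Filtered images

Homology has coefficients in $\mathbb F=\mathbb F_p$. Implicit constants depend only on $d$ and $p$, unless the number of levels is also declared fixed. Let $N$ be even and give $Q=[0,N]^d$ its unit cubical cell structure. We call the last coordinate *height*.

**Definition 1 (Image).** An *$L$-level image* is a function $f$ from the cells of $Q$ to $\{1,\dots,L,\infty\}$ such that every $X_s=\{f\le s\}$ is a subcomplex. It is *binary* if $L=1$. Its persistent Betti numbers are
$$R_k(s,t)=\operatorname{rank}\big(H_k(X_s)\to H_k(X_t)\big),\qquad 1\le s\le t\le L.$$

Thus $R_k(1,1)-R_k(1,2)$ is the number of bars $[1,2)$. Put $X_s=X_{\min\{\lfloor s\rfloor,L\}}$ for real $s\ge1$, and $X_s=\varnothing$ for $s<1$. The $j$th landscape is
$$\lambda_j(u)=\sup\{h\ge0:R_k(u-h,u+h)\ge j\},\qquad \sup\varnothing=0.$$
Knowing the first $K$ landscapes is equivalent to knowing $\min\{R_k(s,t),K\}$ for all $s\le t$.

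Specifying values on cells rather than voxels changes only constants. Placing $f(\sigma)$ at the centre of $\sigma$ gives a voxel array of side $2N+1$ whose lower-star filtration subdivides $(X_s)$.

### 3.2 Protocols and readers

A *slice* is the set of cells whose centres have a given height.

In a *protocol*, Alice holds the slices of height at most $N/2$ and Bob holds the rest. They share random bits, have unlimited computing power, and may exchange any number of messages. One of them gives the output. The cost is the worst-case number of bits sent.

A *reader* is a randomized algorithm with $S$ bits of memory. It starts at the bottom slice, has read-only access to its current slice, and may move to an adjacent slice. It visits each slice at most $\nu$ times, so $\nu=1$ is a single pass.

Protocols and readers must succeed with probability at least $2/3$ on every input. A reader crosses the middle at most $2\nu$ times. Passing its memory at each crossing gives a protocol of cost $O(\nu S)$, and a single pass gives a single message from Alice to Bob.

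## 4 The volume law

**Theorem 2 (Volume law).** *Let $d\ge3$ and $1\le k\le d-2$. There is $c>0$ such that the following hold for all sufficiently large $N$.*

*(a) Suppose a two-level image is promised to have either no degree-$k$ bar $[1,2)$ or at least $cN^{d-1}$ of them. Every protocol deciding which costs at least $cN^d$ bits, and every reader satisfies $\nu S\ge cN^d$.*

*(b) If $d\ge4$, the same bounds hold for deciding whether a binary image has $H_k(X_1)=0$ or $\dim H_k(X_1)\ge cN^{d-1}$.*

The cost is optimal because Alice can send her whole half. The gap is also optimal.

**Proposition 3 (Ignoring the interface).** *For fixed $L$, one deterministic message of $O(\log N)$ bits determines every $R_k(s,t)$, and hence every bar multiplicity, to within $O(N^{d-1})$.*

To prove Theorem 2, take $n=\Theta(N)$ and an extension field $E$ of $\mathbb F$ of degree $\kappa=\Theta(n^{d-2})$. Alice and Bob receive matrices $A,B\in E^{n\times n}$. Distinguishing full rank of $A+B$ from rank at most $n/2$ takes $\Omega(\kappa n^2)=\Omega(n^d)$ bits. In the second case the kernel has dimension at least $\kappa n/2$ over $\mathbb F$. The large field is what makes the gap as large as the interface.

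We then compute $x\mapsto(A+B)x$ by a nearest-neighbour linear circuit on a $(d-1)$-dimensional grid of side $O(n)$, in $O(n)$ rounds. The early rounds depend only on $A$ and the late rounds only on $B$. Such a circuit has only $O(\kappa n^2)$ gates, which is why field multiplication must use $O(\kappa)$ products. Finally, we draw the circuit in $\mathbb R^d$, with time as height, and thicken it into a cubical pair whose relative homology is $\ker(A+B)$. Appendix B contains the proofs.

## 5 Landscapes in dimension three

For $d\ge4$, Theorem 2(b) shows that even the first landscape obeys the volume law. In dimension three, the first landscapes can be cheaper than the diagram.

**Theorem 4 (Cost of the first $K$ landscapes).** *Let $d=3$, $k=1$, and $K\ge1$. Consider computing the first $K$ landscapes of an $L$-level image exactly, and put $b=K+\log(NL)$.*

*(a) There is a two-message protocol of cost $O(N^2\log(NL)+L^2b^2)$. There is also a reader with*
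$$\nu=O(\log N),\qquad S=O\big(N^2\log N\log(NL)+L^2b^2\big).$$

*(b) If $L\ge2$, every protocol costs $\Omega(N^2+\min\{K^2,N^3\})$ bits. The same bound holds for $\nu S$.*

*(c) If $L\ge2$, a single message from Alice to Bob, or a single-pass reader, needs $\Omega(N^3)$ bits already for $K=1$.*

The number $R_1(s,t)$ is the rank of the linking form between cycles in $X_s$ and cycles outside $X_t$. We assign short random codes to the generators of both cycle spaces. This compresses the form to a matrix of order $O(b)$ and preserves its rank up to $K$. Each entry is a sum over slices, and each summand can be recovered from compressed spanning forests that serve all levels at once (Appendix C).

For the lower bounds, we weave $\Theta(N^{3/2})$ red circles through as many blue circles, so that either party can adjust every red–blue linking number. With a single message, Alice does not know which pair Bob will leave intact, and she must describe them all (Appendix D).

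## 6 Memory, communication, and point clouds

Table 1: Worst-case communication for fixed $d\ge3$, $p$, and $L\ge2$. The constants $c<C$ depend on these parameters, and $\widetilde\Theta$ hides logarithmic factors.

| task | range | bits |
|---|---|---|
| bar counts to within $CN^{d-1}$ | all $k$ | $O(\log N)$ |
| bar counts to within $cN^{d-1}$ | $1\le k\le d-2$ | $\Theta(N^d)$ |
| first landscape | $d\ge4$, $1\le k\le d-2$ | $\Theta(N^d)$ |
| first $K$ landscapes | $d=3$, $k=1$ | $\widetilde\Theta(N^2+\min\{K^2,N^3\})$ |
| first landscape, one message | $d=3$, $k=1$ | $\Theta(N^3)$ |

For a finite set $P\subset[0,1]^d$, give Alice the points of height at most $1/2$ and Bob the others. We index Čech complexes by radius and Rips complexes by diameter. In the max-DTM–Rips filtration of Anonymous (2026), a simplex enters at the maximum of its diameter and the distance-to-measure values of its vertices. We use uniform masses and mass parameter $\beta$.

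**Corollary 5 (Point clouds).** *Let $d\ge3$, $1\le k\le d-2$, and $0<\epsilon<1/2$. The lower bounds below apply when the quantity inside $\Omega(\cdot)$ exceeds a constant.*

*(a) For clouds of at most $n$ points, computing the degree-$k$ Čech or Rips diagram to bottleneck error $\epsilon$ costs $\Omega(\min\{n,\epsilon^{-d}\})$ bits, and $O(\epsilon^{-d})$ bits suffice. For max-DTM–Rips, the cost is $\Omega(\min\{n,\beta^{-1},\epsilon^{-d}\})$.*

*(b) If $d\ge4$, the same lower bounds hold for computing the first landscape to uniform error $\epsilon$.*

*(c) If $d=3$, the first $K$ degree-one Čech landscapes can be computed to uniform error $\epsilon$ with $O(\epsilon^{-2}(K+\log(1/\epsilon))^2)$ bits.*

A partition of the cube into cells of radius $\epsilon$ has $\Theta(\epsilon^{-d})$ cells. By part (a), no encoding that supports these Čech or Rips diagrams can use asymptotically less than one bit per cell, even when the blocks are spatially disjoint. Appendix E gives the proof.

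## 7 Discussion and conclusion

Two blocks interact only through their interface, but describing that interaction can take as many bits as the blocks contain. Distributed and few-pass methods for full diagrams in the middle degrees must therefore owe any asymptotic savings to the structure of their inputs. In dimension three, asking only for the first landscapes restores a worst-case area law, provided that the data can be revisited.

The results are worst-case and asymptotic, and the constructions have large constants. The interactive lower bounds use finite coefficient fields, and we do not prove them over $\mathbb Q$. The memory bounds concern readers that move between adjacent slices, not algorithms with unrestricted random access. The max-DTM–Rips bound reaches $\epsilon^{-d}$ only when $\beta=O(\epsilon^d)$.

# Appendices

## A Imported results and the rank problem

### A.1 Four standard facts

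**(F1) Field multiplication** (Chudnovsky & Chudnovsky, 1988; Ballet, 1999). For every $n$ there are $n'\le C_pn$, $\mathbb F$-linear forms $\phi_j,\psi_j$ on $\mathbb F_{p^n}$, and elements $\omega_j\in\mathbb F_{p^n}$ such that
$$xy=\sum_{j=1}^{n'}\phi_j(x)\psi_j(y)\,\omega_j\qquad\text{for all }x,y\in\mathbb F_{p^n}.$$

**(F2) Disjointness and indexing.** Deciding whether two subsets of $[n]$ intersect costs $\Omega(n)$ bits (Kalyanasundaram & Schnitger, 1992). So does a single message from which Bob can recover any one chosen bit of Alice's $n$-bit string (Kremer et al., 1999). Both bounds allow shared randomness and error $1/3$.

**(F3) Nerves** (Bauer et al., 2023). A finite union of compact convex sets is homotopy equivalent to its nerve, naturally under enlargement of the sets.

**(F4) Complements** (Munkres, 1984, §§70–72). Let $Y$ be a subcomplex in the interior of $Q$, with $d\ge3$. Halve the grid spacing, and let $Y^c$ be the union of the closed cells disjoint from $Y$. Then $Y^c$ is a deformation retract of $Q\setminus Y$, and Alexander duality gives $H_1(Y^c)\cong H^{d-2}(Y)$. If $d=3$ and $Y$ is a disjoint union of circles and arcs, the isomorphism records linking numbers with the circles.

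### A.2 Approximating rank

Up to the constant, the next lemma is a special case of Sherstov & Storozhenko (2024, Theorem 1.1). For large fields a short Fourier argument in the same spirit suffices, so we include it.

**Lemma A.1 (Rank gap).** *Let $E$ be a field of order $q\ge48$, and let $1\le r<n$. Alice holds $A\in E^{n\times n}$ and Bob holds $B\in E^{n\times n}$. Any protocol whose transcript distinguishes $\operatorname{rank}(A+B)\le r$ from $\operatorname{rank}(A+B)=n$, with error at most $1/3$, costs at least $\binom{r+1}2\log_2q-2$ bits.*

*Proof.* Suppose the cost is $C$. Let $a(M)$ be the probability of the answer "low rank" on input $(A,M-A)$, over a uniform $A$ and the random bits. Fix a nontrivial additive character $\chi$ of $E$, and expand
$$a=\sum_{\Xi\in E^{n\times n}}\widehat a(\Xi)\chi_\Xi,\qquad \chi_\Xi(M)=\chi\Big(\sum_{i,j}\Xi_{ij}M_{ij}\Big).$$
For fixed random bits, the accepted inputs form at most $2^C$ disjoint rectangles. Each contributes to $a$ a normalized convolution of two indicator functions. By Cauchy–Schwarz and Parseval, its Fourier coefficients have absolute sum at most one. Hence $\sum_\Xi|\widehat a(\Xi)|\le2^C$.

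Let $\mu_j$ be the law of $\sum_{i=1}^ju_iv_i^\top$, for independent uniform vectors $u_i,v_i$. Since $\mathbb E\,\chi(u^\top\Xi v)=\Pr[\Xi v=0]$, the mean of $\chi_\Xi$ under $\mu_j$ is $q^{-j\operatorname{rank}\Xi}$. Define
$$\Pi(z)=\prod_{i=1}^r(z-q^{-i})=\sum_{j=0}^rc_jz^j,\qquad \theta=\sum_{j=0}^rc_j\mu_j.$$
Then $c_r=1$ and $\sum_{j<r}|c_j|=\prod_i(1+q^{-i})-1\le2/q$. As $\mu_r$ is supported on matrices of rank at most $r$, we get $\int a\,d\theta\ge2/3-2/q$.

On the other hand, $\int\chi_\Xi\,d\theta=\Pi(q^{-\operatorname{rank}\Xi})$. This lies in $[0,1]$ for $\Xi=0$, vanishes for ranks $1,\dots,r$, and has absolute value at most $q^{-\binom{r+1}2}$ for larger ranks. A uniform matrix is singular with probability at most $2/q$, so $\widehat a(0)\le1/3+2/q$. Therefore
$$\frac23-\frac2q\le\int a\,d\theta\le\frac13+\frac2q+2^Cq^{-\binom{r+1}2}.$$
For $q\ge48$ this gives $2^C\ge\frac14q^{\binom{r+1}2}$. □

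Announcing a Boolean output takes one extra bit, so the lemma applies to the protocols of Section 3.2.

## B Grid circuits and the volume law

A *grid circuit* of width $w$ has a register $x_u\in\mathbb F$ for each $u\in\{0,\dots,w-1\}^{d-1}$. A *gate* from $u$ to an adjacent site $v$ performs $x_v\leftarrow x_v+ax_u$, for some $a\in\mathbb F$. A *round* is a set of gates on disjoint pairs of sites. Given sets $I,J$ of sites, the *null space* $\mathcal N$ consists of the initial states supported on $I$ whose final state vanishes on $J$.

### B.1 Large-field matrices in linear depth

**Lemma B.1 (Circuit layout).** *(a) Let $U,V$ be disjoint sets of sites on a line of $w$ registers. For any matrix $M$, the update $x_V\leftarrow x_V+Mx_U$ can be performed within that line in $O(w)$ rounds.*

*(b) For every $n$ there is an extension $E$ of $\mathbb F$, of degree $\kappa\ge n^{d-2}$, with the following property. For all $A,B\in E^{n\times n}$, there is a circuit of width $O(n)$, with $O(n)$ rounds, whose null space is isomorphic to $\ker(A+B)$. It consists of a part depending only on $A$, followed by a part depending only on $B$. The width, the lengths of the two parts, and the sets $I,J$ are independent of $A$ and $B$.*

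*Proof.* (a) Three gates perform a swap up to sign:
$$(x,y)\mapsto(x,x+y)\mapsto(-y,x+y)\mapsto(-y,x).$$
Odd–even transposition sort reverses a list in $w$ parallel steps of adjacent swaps, and it swaps every pair exactly once (Knuth, 1998, §5.3.4). Perform these swaps on the register contents, keeping track of signs. Just before the contents that started at $u\in U$ and $v\in V$ are swapped, apply a gate from the former to the latter with coefficient $\pm M_{vu}$, choosing the sign to cancel the accumulated signs. Finally, undo the swaps in reverse order.

(b) For $1\le i\le d-2$, let $n_i$ be the least power of the $i$th prime that is at least $n$. These numbers are pairwise coprime and are $O(n)$. Hence
$$E=\mathbb F_{p^{n_1}}\otimes_{\mathbb F}\cdots\otimes_{\mathbb F}\mathbb F_{p^{n_{d-2}}}$$
is a field of degree $\kappa=\prod_in_i$. Apply (F1) to each factor, with $n_i'=O(n)$ terms, and take tensor products. This gives $\phi_{\mathbf j},\psi_{\mathbf j},\omega_{\mathbf j}$, indexed by $\mathbf j\in\prod_i[n_i']$. They satisfy the identity of (F1) on pure tensors, and therefore on all of $E$. Applying the forms entrywise, for $x\in E^n$ we have
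$$(A+B)x=\sum_{\mathbf j}\omega_{\mathbf j}\big(\phi_{\mathbf j}(A)+\phi_{\mathbf j}(B)\big)\psi_{\mathbf j}(x).\tag{1}$$

On each axis $i\le d-2$, choose disjoint intervals $U_i,V_i,U_i'$ of lengths $n_i,n_i',n_i$. On axis $d-1$, choose disjoint intervals $W,W'$ of length $n$. Using a tensor-product basis, store $x$ in the box $I=\prod_iU_i\times W$. All other registers start at zero. Each of the following stages applies (a) in parallel to lines in one direction.

1. For $i=1,\dots,d-2$ in turn, apply the forms $\psi$ of the $i$th factor along axis $i$. Write the result into the box obtained by replacing $U_i$ with $V_i$. Afterwards, $\{\mathbf j\}\times W$ holds $\psi_{\mathbf j}(x)$ for each $\mathbf j\in\prod_iV_i$.
2. Along axis $d-1$, add $\phi_{\mathbf j}(A)\psi_{\mathbf j}(x)$ to $\{\mathbf j\}\times W'$.
3. Do the same with $B$.
4. For $i=1,\dots,d-2$ in turn, apply along axis $i$ the matrix whose columns are the elements $\omega$ of the $i$th factor. Write the result into the box obtained by replacing $V_i$ with $U_i'$.

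By (1), the box $J=\prod_iU_i'\times W'$ ends holding $(A+B)x$. There are $2d-2$ stages, each padded to a fixed number $O(n)$ of rounds. Divide the circuit between steps 2 and 3. □

### B.2 From circuits to cubical pairs

**Lemma B.2 (Realization).** *Let $1\le m\le d-2$. Given a circuit of width $w$ with $T\ge1$ rounds, and sets $I,J$, there are cubical complexes $Y\subseteq Z$ in a box of width $O(w)$ and height $O(T)$ such that:*

*(a) $Z$ is homotopy equivalent to a graph;*

*(b) $H_{m+1}(Z,Y)\cong\mathcal N$;*

*(c) the box is a stack of slabs, one for each round, and the pair in each closed slab depends on the gates of that round only.*

*Proof.* We first ignore the gate coefficients, and correct for them at the end.

*The skeleton.* For each site $u$, draw the vertical *pillar* $\{3u\}\times[0,6T]$. Each round occupies a height interval $[h,h+6]$. For a gate from $u$ to $v$ in that round, consider the horizontal path through
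$$3u,\quad 3u+e_1,\quad 3u+e_1+e_{m+1},\quad 3v+e_1+e_{m+1},\quad 3v+e_{m+1},\quad 3v.$$
The direction $e_{m+1}$ is horizontal because $m\le d-2$. Lift the $i$th of the five steps to height $h+i$, and call it a *beam*. Join consecutive beams by vertical unit segments. The resulting path is the *wire* of the gate.

Except at its ends, the horizontal path has coordinate $1$ or coordinate $m+1$ outside $3\mathbb Z$. So the wire meets pillars only at its ends. The path lies in $[3u,3v]+[0,1]^{d-1}$, and these sets are disjoint for the gates of one round. Thus the beams are pairwise disjoint, the vertical segments (including pillars) are pairwise disjoint, and a beam meets vertical segments only at its endpoints. Scale the whole drawing by three.

*The complex $Z$.* Put $\sigma=[0,1]^m\times\{0\}^{d-m}$ and $\tau=\sigma+[0,1]e_d$. Replace a segment $g$ parallel to $e_i$ by the box
$$B_g=\begin{cases}g+\tau,&i\le m,\\ g+\sigma,&i>m.\end{cases}$$
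Each $B_g$ is a single row of $(m+1)$-cells. Let $Z=\bigcup_gB_g$.

Disjoint segments are at $\ell_\infty$-distance at least three, and $g\subseteq B_g\subseteq g+[0,1]^d$. Hence two boxes meet exactly when their segments do. Among any three segments, two are beams or two are vertical, so no three boxes share a point. The nerve is a graph, and (F3) proves (a).

*The complex $Y$.* Call an $m$-cell a *window* if it is one of the following:

- a face of at least two $(m+1)$-cells of $Z$;
- the bottom face of the pillar box of a site outside $I$;
- the top face of the pillar box of a site in $J$.

Obtain $Y$ from $Z$ by removing the interiors of all $(m+1)$-cells and all windows. Then $H_{m+1}(Z,Y)$ is the space of $(m+1)$-chains in $Z$ whose boundary vanishes on every window. Each window imposes one equation, with coefficients $\pm1$, on its incident cells.

Suppose a beam parallel to $e_i$ meets a vertical segment at a point $y$. There are two cases.

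- If $i\le m$, both boxes lie in the $(m+1)$-plane containing $y+\tau$. They share the cell $y+\tau$, or only its face $y+\sigma$ when the vertical segment ends at $y$ from below. Every window between their cells has exactly two incident cells.
- If $i>m$, the boxes meet exactly in the window $y+\sigma$. This window is incident with one cell of the beam. It is incident with two cells of the vertical box if that box is a pillar, and with one otherwise.

A wire leaves its source in direction $e_1$ and reaches its target in direction $-e_{m+1}$. So the only windows with three incident cells are at the target ends of wires.

Orient all pillar cells alike. The equations then say that the coefficient is constant along a pillar, except at the target end of a wire. Along a wire, the coefficient equals that of the source pillar up to fixed signs. At the target, it is added to the pillar's coefficient with a sign $\varepsilon$. By translation invariance, $\varepsilon$ depends only on $v-u$. A solution is therefore determined by its coefficients at the bottoms of the pillars, and these evolve by the gates $x_v\leftarrow x_v+\varepsilon x_u$. The bottom and top windows impose exactly the conditions defining $\mathcal N$.

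*Coefficients.* Before drawing, replace each round by $p-1$ rounds. Repeat a gate with coefficient $a$ in $(\varepsilon a\bmod p)$ of them. Its total effect is then $x_v\leftarrow x_v+ax_u$, which proves (b). The boxes of a wire lie strictly between the top and bottom of its slab, which proves (c). □

### B.3 Proofs of the main statements

*Proof of Theorem 2.* Let $n=\lfloor N/C\rfloor$ for a large constant $C$. Given $A,B\in E^{n\times n}$, apply Lemma B.2 to the circuit of Lemma B.1(b). Place the pair in the interior of $Q$, with the plane between the two parts of the circuit at height $N/2$. By Lemma B.2(c), each party can construct its closed half without communication.

If $A+B$ is invertible, then $\mathcal N=0$. If its rank is at most $r=\lfloor n/2\rfloor$, then
$$\dim_{\mathbb F}\mathcal N\ge\kappa n/2\ge n^{d-1}/2.$$
By Lemma A.1, distinguishing these cases costs $\Omega(r^2\kappa)=\Omega(N^d)$ bits. By Lemma B.2(a), $H_{m+1}(Z)=0$, so the sequence
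$$0\to\mathcal N\to H_m(Y)\to H_m(Z)\tag{2}$$
is exact.

For (a), take $m=k$, $X_1=Y$, and $X_2=Z$. By (2), the number of bars $[1,2)$ is $\dim\mathcal N$.

For (b), note that $H_m(Z)=0$ when $m\ge2$, so $H_m(Y)\cong\mathcal N$. If $k\ge2$, take $m=k$ and $X_1=Y$. If $k=1$, take $m=d-2\ge2$ and $X_1=Y^c$, rescaled by two, with $C$ enlarged accordingly. By (F4), $\dim H_1(X_1)=\dim\mathcal N$. Each party can still construct its own half.

The bounds for readers follow from Section 3.2. □

*Proof of Proposition 3.* Delete the $O(N^{d-1})$ cells of the slice at height $(N+1)/2$, in decreasing order of dimension. At the time of its deletion, a cell has no cofaces. In terms of cycle, chain, and boundary spaces,
$$R_k(s,t)=\dim Z_k(X_s)-\dim\big(C_k(X_s)\cap B_k(X_t)\big).$$
Deleting a $k$-cell without cofaces changes only the first term, by at most one. Deleting a $(k+1)$-cell changes only the second term, by at most one. Other deletions change neither.

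What remains is a disjoint union of two filtered complexes, one known to each party. Persistent Betti numbers add over this union, and Alice sends hers. □

## C The linking sketch

Throughout this appendix, $d=3$. Enlarge $Q$ to $[-1,N+1]^3$, give its boundary level $1$, and give the other new cells level $\infty$. This adds a disjoint 2-sphere to every $X_s$ and leaves $R_1$ unchanged.

### C.1 Persistence as a linking rank

Let $W_t$ be the space of 2-cocycles of $Q$ that vanish on $X_t$. The *dual graph* has a vertex for each cube and an edge for each interior square. The cocycle condition is flow conservation in this graph. Hence $W_t$ is the cycle space of the dual edges with $f>t$.

For a cell $\{a\}\times\sigma'$, define its *shadow* to be the chain $\operatorname{sh}(\{a\}\times\sigma')=[-1,a]\times\sigma'$. Cells that extend in the first coordinate have shadow zero. For a 1-cycle $z$ and $w\in W_t$, put
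$$\operatorname{lk}(z,w)=\sum_ez(e)\,w(\operatorname{sh}e).\tag{3}$$
An edge and its shadow lie in the same slice. So (3) is a sum over slices, and each summand depends only on the restrictions of $z$ and $w$ to that slice.

**Lemma C.1 (Linking rank).** *For $s\le t$, the form $\operatorname{lk}$ on $Z_1(X_s)\times W_t$ has rank $R_1(s,t)$.*

*Proof.* We have $\partial\operatorname{sh}+\operatorname{sh}\partial=\mathrm{id}-\pi$, where $\pi$ is the chain map projecting onto the wall $x_1=-1$. Every $w\in W_t$ is a cocycle vanishing on this wall. Therefore $c_w=w\circ\operatorname{sh}$ satisfies $\delta c_w=w$, and $c_w$ restricts to a cocycle on $X_t$.

Conversely, extend a 1-cocycle $c$ of $X_t$ by zero to $Q$, and put $w=\delta c\in W_t$. Then $c-c_w$ is a cocycle of the contractible complex $Q$, so it vanishes on all 1-cycles. Thus the functionals $\operatorname{lk}(\cdot,w)$ on $Z_1(X_s)$ are exactly those induced by $H^1(X_t)$. They form a space of dimension $R_1(s,t)$. □

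### C.2 Cycle bases in small memory

Order the grid edges by increasing level and the dual edges by decreasing level, breaking ties by position. Then $Z_1(X_s)$ and $W_t$ are the cycle spaces of initial segments of these orders.

Let $G$ be either graph. For an interval $I$ of slices, let $G_I$ consist of the edges in those slices. A *terminal* of $I$ is a vertex incident with edges both inside and outside $G_I$. There are $O(N^2)$ terminals. Fix a binary tree of depth $O(\log N)$ that recursively splits the slices into intervals, down to single slices.

**Lemma C.2 (Compressed cycle bases).** *There are cycles $\gamma_e$, indexed by a set $D$ of edges, and for each tree node $I$ a record $\bar H_I$ of $O(N^2\log(NL))$ bits, with the following properties.*

*(a) For every initial segment $G'$ of the edge order, the cycles $\gamma_e$ with $e\in D\cap G'$ span the cycle space of $G'$.*

*(b) Suppose coefficients $x_e$ are available from the position and level of $e$. The restriction of $\sum_{e\in D}x_e\gamma_e$ to a slice can be computed from the records on the path from the root to that slice, using $O(N^2\log N)$ further bits.*

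*(c) The record $\bar H_I$ can be computed in one scan of $I$, using $O(N^2\log N\log(NL))$ bits. At an internal node it consists of two parts, each computable from one child interval alone.*

*Proof.* Let $F_I$ be the minimum spanning forest of $G_I$. At a leaf put $H_I=G_I$. At a node with children $I',I''$, put $H_I=F_{I'}\cup F_{I''}$. An edge is absent from a minimum spanning forest exactly when it is the last edge of some circuit. Hence $F_I$ is also the minimum spanning forest of $H_I$.

Put $D_I=H_I\setminus F_I$. For $e\in D_I$, let $\gamma_e$ be the fundamental cycle in $F_I\cup\{e\}$, with coefficient one on $e$. Its last edge is $e$. The sets $D_I$ partition $D=G\setminus F_{\mathrm{root}}$.

(a) If $e\in G'$, then $\gamma_e$ lies in $G'$. The last edge of any nonzero cycle lies on a circuit in its support, so it belongs to $D$. Subtract a multiple of the corresponding $\gamma_e$ and use induction on the last edge.

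(c) Compress $F_I$ as follows. First, repeatedly delete nonterminal vertices of degree at most one. Then replace each maximal path whose inner vertices are nonterminals of degree two by a single edge. Label and orient the new edge by the path's last edge in the edge order. The resulting forest $\bar F_I$ has $O(N^2)$ edges, since its nonterminal vertices have degree at least three.

A chain in $F_I$ with boundary supported on terminals vanishes on the deleted edges and is constant along each replaced path. Such chains therefore correspond bijectively to chains in $\bar F_I$ with the same boundary.

Set $\bar H_I=G_I$ at a leaf and $\bar H_I=\bar F_{I'}\cup\bar F_{I''}$ otherwise. If a chain in $H_I$ has boundary on the terminals of $I$, then its restriction to a child has boundary on that child's terminals. So such chains can be computed in $\bar H_I$. In particular, the circuits of $H_I$ and $\bar H_I$ correspond and have the same last edges.

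It follows that $D_I$ is the set of labels outside the minimum spanning forest of $\bar H_I$, and that compressing this forest gives $\bar F_I$. A post-order traversal below $I$ now computes $\bar H_I$ in one scan, holding $O(1)$ compressed forests at each depth.

(b) Let $z_I$ be the restriction to $G_I$ of the terms $x_e\gamma_e$ that belong to strict ancestors of $I$. It lies in $F_I$ and has boundary on the terminals. At the root it is zero. The chain
$$y_I=z_I+\sum_{e\in D_I}x_e\gamma_e$$
has boundary $\partial z_I$ and takes the value $x_e$ on each $e\in D_I$. Since $H_I\setminus D_I$ is a forest, these conditions determine $y_I$. It can be found in $\bar H_I$ by eliminating leaves. Its restriction to a child $I'$ is $z_{I'}$. At a leaf, $y_I$ is the required restriction. □

### C.3 Proof of Theorem 4(a)

Number the edges of each graph by distinct integers between $1$ and $M=O(N^3)$. Put
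$$b'=K+\lceil\log_p(6ML^2)\rceil=O(b).$$
Fix a representation of $\mathbb F_{p^{b'}}$ as $\mathbb F^{b'}$, and draw independent uniform elements $\alpha,\alpha^*$. Give grid edge number $e$ the code $h(e)=\alpha^e$, and dual edge number $e$ the code $h^*(e)=(\alpha^*)^e$.

Let $(\gamma_e)_{e\in D}$ and $(\gamma_e^*)_{e\in D^*}$ be the cycles of Lemma C.2 in the two graphs. For $i,j\le b'$, define
$$z_{s,i}=\sum_{e\in D,\ f(e)\le s}h_i(e)\gamma_e,\qquad w_{t,j}=\sum_{e\in D^*,\ f(e)>t}h_j^*(e)\gamma^*_e.$$
The sketch consists of the matrices $\Sigma_{s,t}=(\operatorname{lk}(z_{s,i},w_{t,j}))_{i,j}$ for $s\le t$. The output is $\min\{\operatorname{rank}\Sigma_{s,t},K\}$.

*Correctness.* We have $\Sigma_{s,t}=H\Lambda(H^*)^\top$, where the columns of $H$ and $H^*$ are the codes and $\Lambda$ is the linking matrix of the relevant cycles. By Lemmas C.1 and C.2(a), $\operatorname{rank}\Lambda=R_1(s,t)$.

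Put $\rho=\min\{R_1(s,t),K\}$, and fix a $\rho$-dimensional subspace of the column space of $\Lambda$. For a nonzero vector $v$ in it, $Hv=\sum_ev_e\alpha^e$ is a nonzero polynomial of degree at most $M$, evaluated at $\alpha$. A union bound shows that $\operatorname{rank}(H\Lambda)\ge\rho$, except with probability at most $Mp^{K-b'}$. Condition on $\alpha$ and repeat the argument for the rows with $\alpha^*$. Over all pairs $(s,t)$, the failure probability is at most $2ML^2p^{K-b'}\le1/3$.

*The reader.* Traverse the interval tree depth first. On entering a node, scan its interval to compute its records for both graphs, and return to the first slice of the interval. Keep the records until leaving the node. Each slice is visited $O(\log N)$ times.

At a leaf, loop over $(s,t,i,j)$. Recover the restrictions of $z_{s,i}$ and $w_{t,j}$ by Lemma C.2(b), and add the slice's contribution to (3). The records take $O(N^2\log N\log(NL))$ bits, and the matrices take $O(L^2b^2)$ bits.

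*The protocol.* Let the root of the tree separate Alice's slices from Bob's. Bob sends his parts of the two root records. Alice can then evaluate the contributions of all her slices. She replies with their sums and with her parts of the root records, and Bob completes the matrices. □

## D Woven links

**Lemma D.1 (Weaving).** *There is $K_0=\Theta(N^{3/2})$ with the following property. From $A,B\in\mathbb F^{K_0\times K_0}$, Alice and Bob can construct, without communication, their halves of a lattice link in the interior of $[0,N/2]^3$, divided at its middle plane. The link has $K_0$ red and $K_0$ blue circles, all passing through both halves. Its red–blue linking matrix is $A+B$ modulo $p$.*

*Proof.* Let $n=\lfloor N/C\rfloor$, $g=\lfloor\sqrt n\rfloor$, and $K_0=ng$. Use a coarse grid of sites $(x,y,z)$ with $-g\le x,y\le n$ and $1\le z\le2g^2$. Label the lower $g^2$ heights bijectively by pairs in $[g]^2$, and do the same for the upper $g^2$ heights.

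For $(a,i)\in[g]\times[n]$, form a red tree. It has a vertical spine over $(-a,i)$, and a tooth $\{(x,i,z):-a\le x\le n\}$ at each height whose label begins with $a$. For $(a',j)\in[g]\times[n]$, form a blue tree. It has a vertical spine over $(j,-a')$, and a tooth $\{(j,y,z):-a'\le y\le n\}$ at each height whose label ends with $a'$.

Each site belongs to at most two trees. The red tree $(a,i)$ and the blue tree $(a',j)$ share exactly two sites, one in each half. These are the sites $(j,i,z)$ with $z$ labelled $(a,a')$.

Walk around each tree, traversing every edge twice. Each site is visited a bounded number of times. Replace the sites by cubes, and give every traversal of an edge its own point on the corresponding common face. Inside each cube, join consecutive points by disjoint polygonal arcs. This produces an oriented link with some fixed linking matrix $\Lambda_0$.

At each shared red–blue site, prepare $p$ versions of the arcs, which differ by $0,\dots,p-1$ full twists of one red arc with one blue arc. These versions add every possible residue to the linking number of that pair, and change no other red–blue linking number. Only a bounded number of arc configurations is needed, so all of them can be drawn on one lattice of constant refinement. For large $C$ the link fits in the stated cube.

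Alice chooses the lower versions to add $A-\Lambda_0$, and Bob chooses the upper versions to add $B$. □

*Proof of Theorem 4(b).* Let $X_1$ be the red link, and let $X_2$ be the complement complex (F4) of the blue link. Rescale both by two. Then $R_1(1,2)=\operatorname{rank}(A+B)$.

Fix $\ell$ with $p^\ell\ge48$. Regard matrices of order $\lfloor\min\{K,K_0\}/\ell\rfloor$ over $\mathbb F_{p^\ell}$ as matrices over $\mathbb F$, and pad them with zeros. Their sum has rank at most $K$, so the first $K$ landscapes determine this rank. Lemma A.1 gives the bound $\Omega(\min\{K^2,N^3\})$ once $K$ exceeds a constant.

For the term $N^2$, place $\Omega(N^2)$ disjoint small circles across the middle plane. Each party deletes an edge on its own side from every circle outside its input set. The resulting graph has nonzero $H_1$ exactly when the two sets intersect, so (F2) applies. The larger of the two bounds is at least half their sum. □

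*Proof of Theorem 4(c).* Alice uses an arbitrary matrix $A\in\{0,1\}^{K_0\times K_0}$, and Bob uses $B=0$. Given a position $(i,j)$, Bob deletes an edge in his half from every circle except red circle $i$ and blue circle $j$. Define $X_1$ and $X_2$ as above. By (F4), $R_1(1,2)=A_{ij}$. The indexing bound in (F2) gives $\Omega(K_0^2)=\Omega(N^3)$. □

## E Point clouds

Fix $\delta$ such that $1/\delta$ is an integer at least $80\sqrt d$. For a two-level image, define
$$P=(X_1\cap\delta^2\mathbb Z^d)\cup(X_2\cap\delta\mathbb Z^d).$$
Then $|P|=O(N^d)$, and each party knows the points on its own side. Put
$$\eta_1=\sqrt d\,\delta^2,\qquad\rho_1=\delta/2,\qquad\eta_2=\sqrt d\,\delta,\qquad\rho_2=1/2,$$
so that $\rho_i\ge40\eta_i$. Write $R^P_k$ for the persistent Betti numbers of either the Čech or the Rips filtration of $P$.

**Lemma E.1 (Two-scale sampling).** *Let $k\ge1$ and $1\le i\le j\le2$. If $s\in[4\eta_i,\rho_i)$, $t\in[4\eta_j,\rho_j)$, and $t\ge4s$, then $R_k^P(s,t)=R_k(i,j)$.*

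*Proof.* Write $Y^r$ for the closed $r$-neighbourhood of a set $Y$. Put $Y_1=X_1\cup P$ and $Y_2=X_2$, so that $P\subseteq Y_i\subseteq P^{\eta_i}$.

For $r<1/2$, the $r$-neighbourhoods of unit cells have a common point only if the cells do. Indeed, cells at distance less than one meet, and pairwise intersecting boxes have a common point. The points of $P\setminus X_1$ are at distance at least $\delta$ from $X_1$ and from each other. By (F3), the inclusion $Y_i\subseteq Y_i^r$ is therefore a homotopy equivalence for $r<\rho_i$. The isolated points do not affect $H_k$.

If $\eta_i\le s'<\rho_i$ and $s'+\eta_j\le t'<\rho_j$, then
$$Y_i\subseteq P^{s'}\subseteq Y_i^{s'}\subseteq Y_j^{s'}\subseteq P^{t'}\subseteq Y_j^{t'}.$$
Both the middle inclusion and the full composite have rank $R_k(i,j)$ in homology. Hence so does $P^{s'}\subseteq P^{t'}$. This proves the Čech case.

For Rips, use
$$\check C(s/2)\subseteq\mathrm{Rips}(s)\subseteq\check C(s)\subseteq\check C(t/2)\subseteq\mathrm{Rips}(t)\subseteq\check C(t).$$
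Both $(s/2,t)$ and $(s,t/2)$ satisfy the conditions on $(s',t')$, so the same comparison of ranks applies. □

*Proof of Corollary 5.* (a) Suppose a diagram is within bottleneck distance $\eta_1$ of the diagram of $P$. Its ranks $\widehat R$ satisfy
$$R_k^P(s-\eta_1,t+\eta_1)\le\widehat R(s,t)\le R_k^P(s+\eta_1,t-\eta_1)$$
whenever $t-s>2\eta_1$. By Lemma E.1, $\widehat R(5\eta_1,25\eta_j)=R_k(1,j)$ for $j=1,2$. The approximate diagram thus solves the problem of Theorem 2(a).

Rescale $P$ by $1/N$, and take the largest even $N$ for which $\epsilon\le\eta_1/N$ and the bound on $|P|$ is at most $n$. This gives $\Omega(\min\{n,\epsilon^{-d}\})$.

For max-DTM–Rips, also require $|P|\le1/\beta$. Each point then has mass at least $\beta$, so its distance to the measure is zero and the filtration is the Rips filtration. Anonymous (2026) uses the same device.

For the upper bound, Alice sends the occupancy pattern of a grid of spacing $\Theta(\epsilon)$, and stability applies (Chazal et al., 2014).

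(b) Take $X_1=X_2$ from Theorem 2(b). If $H_k(X_1)=0$, then $R^P_k(8\eta_2,32\eta_2)=0$, so $\lambda_1(20\eta_2)\le12\eta_2$. Otherwise $R^P_k(4\eta_2,36\eta_2)>0$, so $\lambda_1(20\eta_2)\ge16\eta_2$. An error of at most $\eta_1$ leaves these cases distinguishable. Rescale as in (a).

(c) Scale the cloud, which we may assume nonempty, by an even integer $N=\Theta(1/\epsilon)$. Round its points to the nearest grid vertices. For each vertical grid line, each party sends its occupied vertex closest to the middle plane, if there is one. This costs $O(N^2\log N)$ bits. Each party now knows the distance $g(v)$ to the whole rounded cloud at every vertex $v$ of its closed half.

Define
$$f(\sigma)=\max\Big\{1,\ \max_{v\text{ a vertex of }\sigma}\lceil g(v)\rceil\Big\}.$$
This image has $L\le2N$ levels. Because $g$ is 1-Lipschitz, for integers $s\ge1$ we have
$$X_s\subseteq\{g\le s+1\}\cap Q,\qquad \{g\le s\}\cap Q\subseteq X_{s+2}.$$
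Nearest-point projection onto $Q$ does not increase distances to points of $Q$. So intersecting balls centred in $Q$ with $Q$ does not change their nerve. By (F3), the image is therefore $O(1)$-interleaved with the Čech filtration of the scaled cloud.

After undoing the scaling, the landscapes differ by $O(1/N)$, which is at most $\epsilon$ for a suitable choice of $N$ (Bubenik, 2015). Theorem 4(a) computes the first $K$ landscapes of the image with $O(N^2(K+\log N)^2)$ bits. □
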